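# Storage Capacity of the $q$-State Potts–Hopfield Model with Many Colors

Claude

*Autonomous unpublished manuscript*

We determine the storage capacity of the Potts–Hopfield network with $N$ neurons, $q$ colors, and $\alpha N$ patterns, for large $q$. The largest load $\alpha_c$ at which the patterns are surrounded by extensive energy barriers satisfies $(q-1)/\sqrt{\alpha_c}=\sqrt{2\ln q}+\sqrt{\ln\ln q}+o(1)$. In particular $\alpha_c\sim q^2/(2\ln q)$. To leading order, this load is also the threshold for the existence of local minima near the patterns and for retrieval at low temperature. We compute, again to leading order, the free energy, the phase diagram, and the overlap that a cue needs in order to be restored in one sweep of the dynamics.

**KEY WORDS:** Neural networks; Potts models; storage capacity; first-order transitions; random energy model.

## 1. INTRODUCTION

This paper asks how many patterns a Potts–Hopfield network can remember. The interest of this network, proposed by Kanter,[11] is that neurons with $q$ states should store many more patterns than binary ones. We find how many more when $q$ is large.

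Let $\Lambda=\{1,\dots,N\}$ be the set of neurons, let $\mathscr S=\{1,\dots,q\}$ be the set of colors, and put $n=q-1$. The patterns $\xi^1,\dots,\xi^p\in\mathscr S^\Lambda$ have independent, uniformly distributed entries. The overlaps and the energy of $\sigma\in\mathscr S^\Lambda$ are

$$m^\mu(\sigma)=\frac1N\sum_{i\in\Lambda}\kappa(\sigma_i,\xi_i^\mu),\qquad H(\sigma)=-\frac N2\sum_{\mu=1}^p m^\mu(\sigma)^2,\qquad \kappa(c,c')=\frac{q\,\mathbf 1_{c=c'}-1}{n}\tag{1.1}$$

If $d(\sigma,\sigma')$ is the fraction of sites where two configurations differ, then $m^\mu(\sigma)=1-(q/n)\,d(\sigma,\xi^\mu)$. The Gibbs measure $\mathscr G$ is proportional to $e^{-\beta H}$. We assume that $p/N\to\alpha\in(0,\infty)$, and we always take the limit $N\to\infty$ at fixed $q$.

As in refs. 14 and 7, a pattern $\xi^\mu$ is called *$(\delta,\varepsilon)$-stable* if $H(\sigma)\ge H(\xi^\mu)+\varepsilon N$ for every $\sigma$ that differs from it at exactly $\lfloor\delta N\rfloor$ sites. The *storage capacity* $\alpha_c(q)$ is the supremum of the loads $\alpha$ for which there are $\delta\in(0,1)$ and $\varepsilon>0$ such that all patterns are $(\delta,\varepsilon)$-stable with probability tending to one.

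Newman[14] proved that $\alpha_c(2)>0$, and Ferrari, Martínez, and Picco[7] extended this to every $q$. Gayrard[9] obtained the free energy and the overlap distributions of (1.1) for $p$ of order $\ln N$, and found a first-order transition for $q\ge3$. Retrieval without errors, with $p$ of order $N/\ln N$, is treated in ref. 13. For $q=2$ there is an extensive theory at positive load,[2,4,17] which now includes a variational formula for the free energy.[1]

The growth of the capacity with $q$ has been studied by the replica method. Kanter's estimate[11] for small $q$ is $0.138\,q(q-1)/2$; see ref. 3 for positive temperature. Kropff and Treves[12] observed that his equations produce a logarithmic correction, and their approximate solution behaves like $0.40\,q^2/\ln q$. To our knowledge, neither an upper nor a lower bound of this order has been proved. Our main result is that, as $q\to\infty$,

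$$\alpha_c(q)=\frac{(q-1)^2}{\big(\sqrt{2\ln q}+\sqrt{\ln\ln q}+o(1)\big)^2}\sim\frac{q^2}{2\ln q}\tag{1.2}$$

The two terms can be understood as follows. In a pattern, each neuron receives a signal of size one on its correct color, and noise of standard deviation $\sqrt\alpha/n$ on each color. The best wrong color collects $\sqrt{2\ln q}$ standard deviations. The weakest fraction $\delta$ of the neurons loses $\sqrt{2\ln(1/\delta)}$ standard deviations on the correct color. Errors begin to support one another when $\delta$ is about $(\ln q)^{-1/2}$, which gives the second term.

To describe the other results we set

$$\gamma=\frac\alpha n,\qquad a=\frac{\alpha}{n^2},\qquad \rho=2a\ln q,\qquad \tau=\frac{\ln q}{\beta}\tag{1.3}$$

so that (1.2) corresponds to $\rho=1$ to leading order. We also need the free energy of Derrida's random energy model,[6]

$$\Psi(\rho,\tau)=\max_{0\le s\le1}\big[\tau(1-s)+\sqrt{\rho s}\,\big]=\begin{cases}\sqrt\rho&\text{if }\tau\le\sqrt\rho/2\\ \tau+\rho/(4\tau)&\text{if }\tau\ge\sqrt\rho/2\end{cases}\tag{1.4}$$

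The plan of the paper is the following. Section 2 replaces the patterns that have small overlap with $\sigma$ by a Gaussian Hamiltonian, and Section 3 estimates the Gaussian model. Section 4 proves (1.2) in a strong form (Theorem 1): above the capacity, one can change all the neurons of a pattern, one at a time, without meeting any extensive barrier. It also shows that for $\rho>1$ there is no local minimum near a typical pattern (Theorem 2). Section 5 computes the free energy and shows that the patterns carry the Gibbs measure when $\Psi(\rho/2,\tau)<1/2$, and not when the inequality is reversed (Theorem 3). The first-order transition of ref. 9 thus persists up to half the capacity. Section 6 shows that one sweep of the heat-bath dynamics restores a pattern from a random cue of overlap larger than $\Psi(\rho,\tau)$, and erases a cue of smaller overlap (Theorem 4).

Several ingredients come from earlier work. A Gaussian limit at large load was proved for $q=2$ by Zhao,[18] and our comparison uses Lindeberg's method.[5] Finitely many patterns of large overlap are set apart, as in refs. 1 and 2. The combination of a second moment bound with concentration goes back to Frieze.[8] That Gaussian Potts glasses approach the random energy model as $q\to\infty$ was predicted in ref. 10; ref. 16 has a replica computation that includes a ferromagnetic bias.

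All our results require $q$ to be large, and we make no attempt to optimize how large. We locate the free energy up to an error that vanishes with $1/q$, but we do not study its convergence at fixed $q$. The erasure statement concerns the first sweep only.

## 2. AN EFFECTIVE GAUSSIAN HAMILTONIAN

Throughout, $C$ denotes absolute constants. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with everything else fixed. A quantity is $o_q(1)$ if, for $N$ large, it is bounded by a function of $q$ that tends to zero; this function may depend on parameters fixed before $q$. An event holds *with high probability* (w.h.p.) if its probability is $1-o(1)$. It holds *with overwhelming probability* if its complement is exponentially unlikely in $N$.

Permuting the colors at one site does not change the model. In statements about $\xi^1$ we therefore condition on $\xi^1$ and assume that $\xi^1_i=q$ for all $i$.

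If $\xi$ is uniform on $\mathscr S$, the variables $\kappa(c,\xi)$ are centered and bounded by one, and their covariance is $\kappa(c,c')/n$. For $0<z\le1$ put $L_z=\ln(1+nz)/(2z)$.

**Lemma 2.1.** Let $M$ be a sum of $k\ge1$ independent copies of $\kappa(1,\xi)$. Then

$$\mathbb P(|M|\ge kx)\le2e^{-kL_zx^2},\qquad 0\le x\le z\tag{2.1}$$

In particular, $\mathbb P(M^2\ge kt)\le2q^{-t/2}$ for all $t\ge0$.

*Proof.* Bennett's inequality gives the bound $2\exp[-(k/n)h(nx)]$, where $h(y)=(1+y)\ln(1+y)-y\ge\frac y2\ln(1+y)$. Since $\ln(1+nx)/x$ decreases, (2.1) follows. For the last claim take $z=1$ and use $|M|\le k$. ∎

Let $g_{ij}(c,c')$, for $i,j\in\Lambda$ and $c,c'\in\mathscr S$, be independent standard Gaussian variables, and define

$$G(\sigma)=\sqrt{\frac a{2N}}\sum_{i,j\in\Lambda}g_{ij}(\sigma_i,\sigma_j)\tag{2.2}$$

Then $\mathbb E\,G(\sigma)G(\sigma')=aNQ^2/2$, where $Q=1-d(\sigma,\sigma')$. Given a set $I$ of patterns and a cutoff $z$, we compare $G$ with

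$$K(\sigma)=\sum_{\mu\in I}Y_\mu(\sigma),\qquad Y_\mu(\sigma)=\frac12\Big[N\min(|m^\mu(\sigma)|,z)^2-\frac1n\Big]\tag{2.3}$$

For a nonempty set $\Sigma\subset\mathscr S^\Lambda$ and a function $f$, write

$$\Phi_\Sigma(f)=\frac1{\beta N}\ln\sum_{\sigma\in\Sigma}e^{\beta f(\sigma)}$$

**Lemma 2.2.** Assume that $p-|I|$ is bounded, $0<\beta<L_z$, and $\beta\le n/4$. For each deterministic $\Sigma$, with overwhelming probability,

$$|\Phi_\Sigma(K)-\mathbb E\,\Phi_\Sigma(G)|\le Ca(\beta+\beta^2)/q\tag{2.4}$$

The bound on the exceptional probability is uniform in $\Sigma$ and $I$.

*Proof.* Write $G$ as a sum of i.i.d. centered Gaussian processes $G_\mu$, $\mu\in I$. Each has covariance $Q^2/(2n^2)+o(1)$.

The variables $\sqrt N m^\mu(\sigma)$ and $\sqrt N m^\mu(\sigma')$ have variance $1/n$ and correlation $Q-(1-Q)/n$. The cutoff is active with exponentially small probability. Expanding fourth moments, we get, uniformly in $\sigma$ and $\sigma'$,

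$$\mathbb E\,Y_\mu(\sigma)=o(1),\qquad \mathbb E\,Y_\mu(\sigma)Y_\mu(\sigma')=\frac{[Q-(1-Q)/n]^2}{2n^2}+o(1)$$

So the second moments of $Y_\mu$ and $G_\mu$ differ by at most $n^{-3}+o(1)$.

The law of $T=N\min(|m^\mu(\sigma)|,z)^2$ does not depend on $\sigma$. It converges to that of $g^2/n$, with $g$ standard Gaussian, and $\mathbb P(T\ge t)\le2e^{-L_zt}$ by Lemma 2.1. The condition $\beta<L_z$ gives uniform integrability, and $\beta\le n/4$ bounds the limits. Hence, for $N$ large,

$$\mathbb E\,e^{2\beta|Y_\mu(\sigma)|}\le C,\qquad \mathbb E\,|Y_\mu(\sigma)|^3e^{2\beta|Y_\mu(\sigma)|}\le Cn^{-3}\tag{2.5}$$

The same bounds hold for $G_\mu$.

Let $\langle\cdot\rangle$ be any probability average on $\Sigma$ and let $Y$ be any function. For $0\le t\le\beta$, the third derivative of $t\mapsto\ln\langle e^{tY}\rangle$ is bounded in absolute value by

$$8\,\frac{\langle|Y|^3e^{tY}\rangle}{\langle e^{tY}\rangle}\le8\,\langle|Y|^3e^{\beta|Y|}\rangle\langle e^{\beta|Y|}\rangle\le8\,\langle|Y|^3e^{2\beta|Y|}\rangle$$

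Here we used Jensen's inequality and the positive correlation of increasing functions of $|Y|$.

Now replace the $Y_\mu$ by the $G_\mu$ one at a time. At step $\mu$, take for $\langle\cdot\rangle$ the Gibbs average formed with all the other terms, which is independent of $Y_\mu$ and $G_\mu$. By Taylor's formula, each step changes $\beta N\,\mathbb E\Phi_\Sigma$ by at most $C(\beta^2+\beta^3)/n^3+o(1)$. Summing over $\mu$ proves (2.4) with $\mathbb E\Phi_\Sigma(K)$ in place of $\Phi_\Sigma(K)$.

Finally, $\beta N\Phi_\Sigma(K)$ is the sum of a term that does not involve $\xi^\mu$ and of $\ln\langle e^{\beta Y_\mu}\rangle$. The latter is at most $\ln\langle e^{\beta|Y_\mu|}\rangle$ in absolute value. If the patterns are revealed successively, (2.5) shows that the martingale differences $D_\mu$ satisfy $\mathbb E(e^{|D_\mu|}\mid\text{past})\le C$. Bernstein's inequality for martingales completes the proof. ∎

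We also need information on the local fields. Let $\langle\cdot|\cdot\rangle$ and $\|\cdot\|$ be the Euclidean product and norm on $\mathbb R^{p-1}$, and let $\langle\cdot|\cdot\rangle_I$ be the product restricted to the coordinates in $I$. For $B\subset\Lambda$ define

$$X_i(c)=\big(\kappa(c,\xi_i^\mu)\big)_{2\le\mu\le p},\qquad M_B(\sigma)=\sum_{i\in B}X_i(\sigma_i)$$

so that

$$-H(\sigma)=\frac N2m^1(\sigma)^2+\frac1{2N}\|M_\Lambda(\sigma)\|^2\tag{2.6}$$

By Hoeffding's inequality, w.h.p. and uniformly in $i,c,c'$,

$$\langle X_i(c)|X_i(c')\rangle=N[\gamma\kappa(c,c')+o(1)]\tag{2.7}$$

**Lemma 2.3.** Put $\Delta=C_0(1+\rho)$, where $C_0$ is a large absolute constant, and fix $0<\delta\le1$. For $N$ large and each $I\subset\{2,\dots,p\}$, the following holds with probability at least $1-q^{-N}$. For all $\sigma$ and all $B,B'\subset\Lambda$ with $|B'|\le\delta N$,

$$\Big|\langle M_B(\sigma)|M_{B'}(\sigma)\rangle_I-\frac{|I|\,|B\cap B'|}n\Big|\le\Delta\sqrt\delta\,N^2\tag{2.8}$$

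*Proof.* Fix $\sigma,B,B'$. The variables $T_\mu=M_B^\mu M_{B'}^\mu/(N\sqrt\delta)$ are independent, and

$$2|T_\mu|\le\frac{(M_B^\mu)^2}N+\frac{(M_{B'}^\mu)^2}{\delta N}$$

By Lemma 2.1, $\mathbb E\,q^{|T_\mu|/4}\le3$. Expanding moments gives $\mathbb E\,T_\mu^4\le Cn^{-4}+O(1/N)$. Let $\bar T_\mu=T_\mu-\mathbb ET_\mu$ and $\lambda=\pm\frac18\ln q$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,e^{\lambda\bar T_\mu}\le1+\tfrac12\lambda^2\,\mathbb E\,\bar T_\mu^2e^{|\lambda\bar T_\mu|}\le1+C\lambda^2/n^2$$

Therefore $|\sum_{\mu\in I}\bar T_\mu|>\Delta N$ has probability at most $2q^{-N(\Delta/8-C\rho)}$. There are at most $q^{3N}$ triples $(\sigma,B,B')$. ∎

We will use the central limit theorem in the following form. Let $(y^\mu(c))_c$, $2\le\mu\le p$, be independent, centered, uniformly bounded vectors. Let $V,W$ be deterministic, with norms $O(N)$. Then the variables $\langle y(c)|V\rangle/N$ and $\langle y(c)|W\rangle/N$ have bounded moments of all orders. If in addition $\|V\|_\infty$ and $\|W\|_\infty$ are $o(N)$, they are asymptotically jointly Gaussian. This holds along any sequence of such data, so the estimates we derive from it are uniform.

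**Lemma 2.4.** Let $h_i(c)=\langle X_i(c)|M_{\Lambda\setminus\{i\}}(\xi^1)\rangle/N$. The empirical distribution of the vectors $(h_i(c))_{c\in\mathscr S}$, $i\in\Lambda$, converges in probability to the law of $\sqrt{aq/n}\,(g_c-\bar g)_{c\in\mathscr S}$. Here the $g_c$ are independent standard Gaussian variables and $\bar g$ is their average. Each coordinate of the limit has variance $a$, and $\mathbb E\,h_i(c)^2$ is bounded.

*Proof.* For $i\ne j$, the vector $V=M_{\Lambda\setminus\{i,j\}}(\xi^1)$ is independent of $X_i$ and $X_j$. W.h.p. $\|V\|^2=N^2[\gamma+o(1)]$ and $\|V\|_\infty\le N^{2/3}$. Also $\langle X_i(c)|X_j(c')\rangle/N\to0$ in probability. Conditioning on $V$, we see that $(h_i,h_j)$ converges in law to two independent Gaussian vectors with covariance $a\kappa$. Exchangeability and Chebyshev's inequality give the convergence of the empirical distribution. Finally, $\mathbb E\,h_i(c)^2\le p/(Nn^2)$. ∎

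## 3. ESTIMATES FOR THE GAUSSIAN MODEL

The upper bound uses the fact that couplings between sites that have few colors available cannot be optimized.

**Lemma 3.1.** Suppose that each $\sigma\in\Sigma$ is assigned a set $\Gamma(\sigma)$ of $xN$ sites. Let $G^0(\sigma)$ be the sum (2.2) restricted to $i,j\in\Gamma(\sigma)$. Then, for $0<\beta'\le\beta$,

$$\mathbb E\,\Phi_\Sigma(G)\le\frac1N\,\mathbb E\max_\Sigma G^0+\frac{\ln|\Sigma|}{\beta'N}+\frac{\beta'a}4(1-x^2)\tag{3.1}$$

*Proof.* We have $\Phi_\Sigma(G)\le N^{-1}\max_\Sigma G^0+\Phi_\Sigma(G-G^0)$. The last term does not decrease when $\beta$ is lowered to $\beta'$. Each $(G-G^0)(\sigma)$ is centered Gaussian with variance $aN(1-x^2)/2$, so Jensen's inequality gives (3.1). ∎

We will bound the first term by the standard estimate $\sqrt{2v\ln k}$ for the expected maximum of $k$ centered Gaussian variables of variance at most $v$.

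**Lemma 3.2.** For $\Sigma=\mathscr S^\Lambda$,

$$\liminf_{N\to\infty}\mathbb E\,\Phi_\Sigma(G)\ge\Psi(\rho/2,\tau)-\sqrt a\tag{3.2}$$

*Proof.* Fix $0<s<1$ and let $\mathscr N$ count the $\sigma$ with $G(\sigma)\ge N\sqrt{\rho s/2}$. Then $\mathbb E\mathscr N=q^{(1-s)N}e^{o(N)}$.

At most $q^{(2-Q)N}$ pairs $(\sigma,\sigma')$ agree exactly on a given set of $QN$ sites. The Gaussian tail bound for $G(\sigma)+G(\sigma')$ shows that both members of such a pair are counted with probability at most $q^{-2sN/(1+Q^2)}$. Since $2sQ^2/(1+Q^2)\le Q$, we obtain $\mathbb E\mathscr N^2\le2^Nq^{2(1-s)N}$.

By the Paley–Zygmund inequality, $\mathscr N\ge\frac12\mathbb E\mathscr N$ with probability at least $2^{-N}e^{o(N)}$. On this event $\Phi_\Sigma(G)\ge\tau(1-s)+\sqrt{\rho s/2}-o(1)$. Gaussian concentration gives $\mathbb P(\Phi_\Sigma(G)\ge\mathbb E\Phi_\Sigma(G)+\sqrt a)\le e^{-N}$, which is smaller. Comparing the two bounds and optimizing over $s$ proves the lemma. ∎

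We also recall the solution of the random energy model.[6,15] If $\rho,\tau>0$ are fixed and the $g_c$ are independent standard Gaussian variables, then

$$\frac1\beta\ln\sum_{c=1}^qe^{\beta\sqrt a\,g_c}\to\Psi(\rho,\tau)\qquad\text{in probability as }q\to\infty\tag{3.3}$$

The limit is unchanged if two given terms are omitted or if $a$ is multiplied by $1+o_q(1)$.

## 4. THE STORAGE CAPACITY

Set

$$u=\frac1{\sqrt a}=\frac{q-1}{\sqrt\alpha},\qquad b=\sqrt{2\ln q},\qquad u_q=b+\sqrt{\ln\ln q},\qquad\delta_q=\frac1{b\ln b}$$

**Theorem 1.** For every $\eta>0$ there is $q_0$ such that the following holds for all $q\ge q_0$ and all $\alpha>0$.

(i) If $u\ge u_q+\eta$, there is $\varepsilon>0$ such that almost surely, for $N$ large, all patterns are $(\delta_q,\varepsilon)$-stable.

(ii) If $u\le u_q-\eta$, then w.h.p. there is a path $\xi^1=\omega^0,\omega^1,\dots,\omega^N$ of single-site changes with $d(\omega^k,\xi^1)=k/N$ and

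$$H(\omega^k)\le H(\xi^1)-\tfrac12\eta\sqrt a\,k+o(N)\qquad\text{uniformly in }0\le k\le N\tag{4.1}$$

In case (ii), symmetry implies that w.h.p. only $o(p)$ patterns are $(\delta,\varepsilon)$-stable, whatever $\delta$ and $\varepsilon$. Theorem 1 therefore proves (1.2).

A *local minimum* is a configuration whose energy cannot be lowered by changing one site.

**Theorem 2.** Fix $\rho>0$.

(i) If $\rho<1$ and $q$ is large, then almost surely, for $N$ large, every pattern is within distance $\delta_q$ of a local minimum.

(ii) If $\rho>1$, there is $\delta>0$, depending only on $\rho$, such that for $q$ large, w.h.p. no local minimum lies within distance $\delta$ of $\xi^1$.

We begin with an estimate on the sphere $S_\delta$ of configurations that differ from $\xi^1$ at exactly $\lfloor\delta N\rfloor$ sites.

**Proposition 4.1.** Let $0<\delta\le1/3$, $0<\beta'\le\beta<L_{3\delta}$, and $\beta\le n/4$. With overwhelming probability,

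$$\Phi_{S_\delta}\big(H(\xi^1)-H\big)\le-\delta+\frac{\delta^2}2+\delta\left[\sqrt{2a\ln\frac e\delta}+\frac1{\beta'}\ln\frac{eq}\delta+\frac{a\beta'}2\right]+\frac{Ca(\beta+\beta^2)}q\tag{4.2}$$

*Proof.* With overwhelming probability, $|m^\mu(\xi^1)|\le\delta$ for all $\mu\ge2$, and then $|m^\mu|\le3\delta$ on $S_\delta$. Take $I=\{2,\dots,p\}$ and $z=3\delta$ in (2.3). The cutoff is inactive, so on $S_\delta$

$$H(\xi^1)-H(\sigma)\le-N\big(\delta-\tfrac12\delta^2\big)+K(\sigma)-K(\xi^1)+O(1)$$

Lemma 2.2 with $\Sigma=\{\xi^1\}$ shows that $K(\xi^1)/N$ is absorbed by the last term of (4.2). With $\Sigma=S_\delta$, it reduces the problem to bounding $\mathbb E\Phi_{S_\delta}(G)$.

Apply Lemma 3.1 with $\Gamma(\sigma)=\{i:\sigma_i=\xi_i^1\}$. Here $1-x^2\le2\delta$ and $|S_\delta|\le(eq/\delta)^{\delta N}$. The variable $G^0(\sigma)-G(\xi^1)$ depends on $\sigma$ only through $\Gamma(\sigma)$, for which there are at most $(e/\delta)^{\delta N}$ choices. Its variance is at most $a\delta N$. Hence $\mathbb E\max G^0\le N\delta\sqrt{2a\ln(e/\delta)}$, and (4.2) follows. ∎

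*Proof of Theorem* 1(i). Let $u_0=u_q+\eta$, $\delta=\delta_q$, and $\beta=\beta'=bu_0$. Proposition 4.1 applies for $q$ large. We have $a\le u_0^{-2}$, $\delta u_0=o_q(1)$, and $\sqrt{2\ln(e/\delta)}=\sqrt{\ln\ln q}+o_q(1)$. The last term of (4.2) is at most $C(\ln q)/q$. So the right-hand side of (4.2) is at most

$$\frac\delta{u_0}\Big[-u_0+\sqrt{\ln\ln q}+\frac b2+\frac b2+o_q(1)\Big]\le-\frac{\delta\eta}{2u_0}$$

The left-hand side is at least $N^{-1}\max_{S_\delta}[H(\xi^1)-H]$. A union bound over the patterns and the Borel–Cantelli lemma finish the proof. ∎

We now construct the path of part (ii). The neurons will be changed in order of weakness. Each takes the best wrong color, but disregards the neurons that are about to change after it.

Assume that $u\le u_q-\eta$ and that $q$ is large. Then $a\ge1/(3\ln q)$, and the number $\epsilon_q=\sqrt{\Delta/\gamma}$ satisfies

$$1/n\le\epsilon_q^2\le C(\ln q)/q\tag{4.3}$$

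uniformly in $\alpha$.

Let $\mathscr F_0$ be generated by the sets $I_i=\{\mu\ge2:\xi_i^\mu=q\}$, or equivalently by the vectors $X_i(q)$. The fields $h_i(q)$ are $\mathscr F_0$-measurable, and we relabel the sites so that $h_1(q)\le\dots\le h_N(q)$. Given $\mathscr F_0$, the entries $\xi_i^\mu$ with $\mu\notin I_i$ are independent and uniform on $\{1,\dots,n\}$. Let $\mathscr F_i$ be generated by $\mathscr F_0$ and the entries at the sites $1,\dots,i$.

For $c\le n$ put $Z_i(c)=X_i(c)+X_i(q)/n$. Its coordinates are

$$Z_i^\mu(c)=\frac qn\Big(\mathbf 1_{\xi_i^\mu=c}-\frac1n\Big)\mathbf 1_{\mu\notin I_i}\tag{4.4}$$

Let $\theta=1/26$ and $\ell(r)=\theta r(1-r)$. We define $\omega^k=(c_1,\dots,c_k,q,\dots,q)$ recursively. Given $\omega^{i-1}$, set

$$V_i=M_{B_i}(\omega^{i-1}),\qquad B_i=\Lambda\setminus[i,\,i+N\ell(i/N)]$$

Obtain $\tilde V_i$ from $V_i$ by setting to zero the coordinates in $I_i$ and those larger than $N^{2/3}$ in absolute value. Let $c_i$ be the smallest $c\le n$ that maximizes $\langle Z_i(c)|\tilde V_i\rangle$.

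Denote by $\bar b$ the expected maximum of $n$ independent standard Gaussian variables. It is classical that $\bar b=b+o_q(1)$.

**Lemma 4.2.** Let $Z(c)$ be given by (4.4) with a deterministic set $I_i$. Let $V$ and $W$ be deterministic, with $V$ vanishing on $I_i$ and $\|V\|_\infty\le N^{2/3}$. Assume that $\|V\|/N$, $N/\|V\|$, and $\|W\|/N$ are bounded. If $c^*$ maximizes $\langle Z(c)|V\rangle$, then, uniformly,

$$\frac1N\,\mathbb E\langle Z(c^*)|W\rangle=\frac qn\,\frac{\bar b}{\sqrt n}\,\frac{\langle V|W\rangle}{N\|V\|}+o(1)\tag{4.5}$$

*Proof.* By linearity it suffices to treat $W=V$ and $W\perp V$. The vector $(\langle Z(c)|V\rangle/\|V\|)_{c\le n}$ converges in law, with bounded moments, to $(q/n)n^{-1/2}(g_c-\bar g)_{c\le n}$, where $\bar g$ is now the average of $g_1,\dots,g_n$. This settles the case $W=V$.

If $W\perp V$, let $L=\{\mu:|W^\mu|>N^{5/6}\}$. Then $|L|=O(N^{1/3})$, so $\langle V|V\rangle_L=O(N^{5/3})$. It follows that $\langle Z(c)|V\rangle_L/N\to0$ in probability and that $\langle V|W\rangle_{L^c}=o(N^2)$. The vectors $\langle Z(\cdot)|V\rangle_{L^c}/N$ and $\langle Z(\cdot)|W\rangle_{L^c}/N$ are thus asymptotically jointly Gaussian and uncorrelated. The pair is independent of $\langle Z(\cdot)|W\rangle_L/N$.

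Consequently, in any subsequential joint limit, $\langle Z(\cdot)|W\rangle/N$ is centered and independent of $\langle Z(\cdot)|V\rangle/N$. The latter limit has almost surely a unique largest coordinate. By uniform integrability, the left-hand side of (4.5) tends to zero. ∎

Let $P_k=\sum_{j\le k}X_j(q)$. Then $M_\Lambda(\omega^k)=M_\Lambda(\xi^1)-(q/n)P_k+\sum_{i\le k}Z_i(c_i)$. Expanding the square gives

$$\begin{aligned}\|M_\Lambda(\omega^k)\|^2-\|M_\Lambda(\xi^1)\|^2={}&-\frac{2q}n\langle P_k|M_\Lambda(\xi^1)\rangle+\frac{q^2}{n^2}\|P_k\|^2\\&+\sum_{i\le k}\|Z_i(c_i)\|^2+2\sum_{i\le k}\langle Z_i(c_i)|W_{ik}\rangle\end{aligned}\tag{4.6}$$

where

$$W_{ik}=M_\Lambda(\xi^1)-\frac qnP_k+\sum_{j<i}Z_j(c_j)=M_{\Lambda\setminus[i,k]}(\omega^{i-1})-\frac1nM_{[i,k]}(\omega^{i-1})$$

Both $\tilde V_i$ and $W_{ik}$ are $\mathscr F_{i-1}$-measurable.

**Lemma 4.3.** W.h.p., uniformly in $k=sN$,

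$$\frac1{N^2}\sum_{i\le k}\langle Z_i(c_i)|W_{ik}\rangle\ge\frac qn\sqrt a\;\bar b\,\Big(s-\frac{s^2}2+\frac{s^2}{1248}-C\epsilon_qs\Big)-o(1)\tag{4.7}$$

*Proof.* W.h.p., (2.8) holds with $\delta=1$ in each of the following cases:

- for $I=\{2,\dots,p\}$;
- for all the $e^{o(N)}$ sets $I$ with $|I|\le N^{3/4}$;
- for every $i$, with $I=I_i$ and $B,B'$ not containing $i$.

In the last case we condition on the entries at site $i$, before relabeling. W.h.p. we also have $|I_i|\le2p/q$ for all $i$. We work on the intersection of these events.

The first case gives $\|V_i\|^2,\|W_{ik}\|^2\le4\gamma N^2$. So $V_i$ has $O(N^{2/3})$ coordinates larger than $N^{2/3}$ in absolute value. The other two cases and (4.3) then give $\|V_i-\tilde V_i\|^2\le C\epsilon_q^2\gamma N^2$. Put $r=i/N$. Using the first case again, together with the Cauchy–Schwarz inequality, we get

$$\left|\frac{\|\tilde V_i\|^2}{\gamma N^2}-[1-\ell(r)]\right|\le C\epsilon_q,\qquad\left|\frac{\langle\tilde V_i|W_{ik}\rangle}{\gamma N^2}-[1-\max(\ell(r),s-r)]\right|\le C\epsilon_q$$

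Lemma 4.2, applied conditionally on $\mathscr F_{i-1}$, yields

$$\frac1N\,\mathbb E\big(\langle Z_i(c_i)|W_{ik}\rangle\mid\mathscr F_{i-1}\big)\ge\frac qn\sqrt a\;\bar b\left[\frac{1-\max(\ell(r),s-r)}{\sqrt{1-\ell(r)}}-C\epsilon_q\right]-o(1)\tag{4.8}$$

For fixed $k$, center the variables $\langle Z_i(c_i)|W_{ik}\rangle/N$ conditionally and multiply them by the indicator of $\|W_{ik}\|^2\le4\gamma N^2$. The results are martingale differences with bounded fourth moments, so their sum has fourth moment $O(N^2)$. By a union bound, w.h.p. these sums are $o(N)$ for all $k$.

It remains to integrate the bracket in (4.8). For $0\le r\le s$ we have

$$\theta r\Big(1-\frac rs\Big)\le\ell(r)\le\theta s,\qquad1-\max(\ell(r),s-r)\ge(1-\theta)\frac rs$$

Since $(1-\ell)^{-1/2}\ge1+\ell/2$, it follows that

$$\begin{aligned}\int_0^s\frac{1-\max(\ell(r),s-r)}{\sqrt{1-\ell(r)}}\,dr&\ge\int_0^s\Big[1-(s-r)-(\theta s-s+r)_++\frac{\theta(1-\theta)r^2}{2s}\Big(1-\frac rs\Big)\Big]dr\\&=s-\frac{s^2}2+\frac{\theta(1-13\theta)}{24}\,s^2\end{aligned}$$

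For $\theta=1/26$ the last coefficient is $1/1248$. ∎

*Remark.* The plain greedy rule, $\theta=0$, would not produce the term $s^2/1248$. This term carries the path once the weak neurons have been used up.

*Proof of Theorem* 1(ii). We estimate the other three terms of (4.6). All the estimates hold w.h.p. and uniformly in $k=sN$. By (2.7),

$$\langle P_k|M_\Lambda(\xi^1)\rangle=N\sum_{j\le k}h_j(q)+N^2[\gamma s+o(1)],\qquad\sum_{i\le k}\|Z_i(c_i)\|^2=N^2\big[\gamma s(1-n^{-2})+o(1)\big]$$

Define $t_s$ by $\mathbb P(g>t_s)=s$. By Lemma 2.4 and the ordering of the sites,

$$-\frac1N\sum_{j\le k}h_j(q)=\sqrt a\;\mathbb E(g\,\mathbf 1_{g>t_s})+o(1)\ge\sqrt a\,s\,(t_s)_+-o(1)$$

Next let $B$ be a fixed set of $k$ sites. The variables $M_B^\mu(\xi^1)^2/N$ are independent and nonnegative. They have mean $s/n$ and second moment at most $3s^2/n^2+1/N$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and Chernoff's bound show that their sum falls below its mean by $Nx$ with probability at most $\exp\{-Nx^2/[6as^2+o(1)]\}$. There are at most $(e/s)^{sN}$ such sets, so

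$$\|P_k\|^2\ge N^2\Big[\gamma s-s\sqrt{6as\ln(e/s)}-o(1)\Big]$$

In (4.6) the terms proportional to $\gamma s$ cancel, because $-2q/n+q^2/n^2+1-1/n^2=0$. The first term of (2.6) decreases by

$$\frac N2\big[1-(1-qs/n)^2\big]\le N\,\frac qn\,\sqrt a\;u\Big(s-\frac{s^2}2\Big)$$

We combine these estimates with Lemma 4.3 and use $b\epsilon_q=o_q(1)$. This gives

$$\frac{H(\xi^1)-H(\omega^k)}N\ge\frac qn\sqrt a\,s\Big[(t_s)_++\frac{bs}{1248}-2\sqrt{s\ln\frac es}-(u-b)\Big(1-\frac s2\Big)-o_q(1)\Big]-o(1)\tag{4.9}$$

where $o_q(1)$ is uniform in $s$ and $\alpha$. For $q$ large, $(u-b)(1-s/2)\le\sqrt{\ln\ln q}-\eta$.

Recall that $t_s-\sqrt{2\ln(1/s)}\to0$ as $s\to0$. If $s\le(\ln b)/b$, we therefore have $t_s\ge\sqrt{\ln\ln q}-o_q(1)$, and also $s\ln(e/s)=o_q(1)$. If $s>(\ln b)/b$, then $bs/1248\ge\sqrt{\ln\ln q}+2$ for $q$ large, while $s\ln(e/s)\le1$. In both cases the bracket in (4.9) is at least $\eta/2$. This proves (4.1). ∎

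*Proof of Theorem* 2. If $\rho<1$, then $u=b/\sqrt\rho\ge u_q+1$ for $q$ large. By Theorem 1(i), a minimizer of $H$ on the ball of radius $\delta_q$ around a pattern does not lie on the boundary. It is therefore a local minimum.

Let $\rho>1$ and $\chi=(\sqrt\rho-1)/4$. As $q\to\infty$, $\sqrt{aq/n}\,(\max_{c\le n}g_c-g_q)$ tends to $\sqrt\rho$ in probability. By Lemma 2.4, for $q$ large, w.h.p. at least $3N/4$ sites have a color $c_i$ with $h_i(c_i)-h_i(q)>1+2\chi$.

Suppose that $\sigma$ differs from $\xi^1$ on a set $D$ with $|D|\le\delta N$, where $\delta\le1/4$. Let $B$ consist of the above sites outside $D$, so that $|B|\ge N/2$. By (2.6) and (2.7), giving a single site $i\in B$ the color $c_i$ lowers $H(\sigma)$ by at least

$$1+2\chi-\frac qn-o(1)+\frac1N\big\langle X_i(c_i)-X_i(q)\,\big|\,M_D(\sigma)-M_D(\xi^1)\big\rangle$$

Sum these quantities over $i\in B$. Since $B$ and $D$ are disjoint, Lemma 2.3 bounds each of the four resulting scalar products by $\Delta\sqrt\delta N^2$. For $q$ large the sum is thus at least $N(\chi/2-4\Delta\sqrt\delta)$. If $\delta<(\chi/8\Delta)^2$, one of the changes lowers the energy, so $\sigma$ is not a local minimum. ∎

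## 5. THE FREE ENERGY AND THE GIBBS STATES

Define

$$F_N=-\frac1{\beta N}\ln\sum_\sigma e^{-\beta H(\sigma)},\qquad m^*(\sigma)=\max_\mu m^\mu(\sigma),\qquad\psi=\Psi(\rho/2,\tau)$$

**Theorem 3.** Fix $0<\eta<1/4$ and a compact subset of $(0,\infty)^2$. There is $q_0$ such that, for $q\ge q_0$ and each $(\rho,\tau)$ in this set, the following holds almost surely for $N$ large.

(i) $\big|F_N+\gamma/2+\max(1/2,\psi)\big|\le\eta$.

(ii) $\mathscr G(\eta<m^*<1-\eta)\le e^{-N}$.

(iii) If $\psi\le1/2-\eta$, then $\mathscr G(m^*\le\eta)\le e^{-N}$. If $\psi\ge1/2+\eta$, then $\mathscr G(m^*\ge1-\eta)\le e^{-N}$.

*Remark.* The limiting diagram has three phases. The retrieval phase $\psi<1/2$ is bounded by $\rho=1/2$ for $\tau\le1/4$ and by $\rho=4\tau(1-2\tau)$ for $1/4\le\tau\le1/2$. Outside it, the curve $\rho=8\tau^2$ separates the paramagnetic and the frozen branches of (1.4). The three phases meet at $(\rho,\tau)=(1/2,1/4)$. Statement (ii) also holds on and near the phase boundaries. So, for each fixed large $q$, the overlap cannot vary continuously as the system enters the retrieval phase.

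*Proof.* Fix a cutoff $z\le\eta$ such that $z\le\tau/4$ on the compact set. For $q$ large, Lemma 2.2 applies and its error is $o_q(1)$. All the estimates below hold with overwhelming probability.

With $I=\{1,\dots,p\}$ we have $-H\ge K+p/(2n)$. With $I=\{2,\dots,p\}$ we have $-H(\xi^1)\ge N/2+K(\xi^1)+(p-1)/(2n)$. Lemmas 2.2 and 3.2 therefore give

$$-F_N-\gamma/2\ge\max(1/2,\psi)-o_q(1)\tag{5.1}$$

For the upper bound we classify the configurations. Let

$$A(\sigma)=\{\mu:m^\mu(\sigma)>z\},\qquad\Gamma_A(\sigma)=\{i:\sigma_i=\xi_i^\mu\text{ for some }\mu\in A\},\qquad l=\lceil2/z\rceil$$

Since $m^\mu\ge-1/n\ge-z$, the cutoff is inactive for $\mu\notin A(\sigma)$. Any two patterns agree on at most $2N/q$ sites, and $\sigma$ agrees with $\xi^\mu$ on at least $Nm^\mu(\sigma)$ sites. By Bonferroni's inequality, for $|A|\le l$,

$$\sum_{\mu\in A}m^\mu(\sigma)\le\frac{|\Gamma_A(\sigma)|}N+\frac{l^2}q\tag{5.2}$$

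For $q>l^2$ this forces $|A(\sigma)|<l$.

The class of $\sigma$ is the triple $(A,x,y)$, where $A=A(\sigma)$, $x=|\Gamma_A(\sigma)|/N$, and $y=\max_{\mu\in A}m^\mu(\sigma)$. We set $y=0$ if $A$ is empty. The number of classes is polynomial in $N$. We have $y\le x$, and (5.2) gives $\sum_{\mu\in A}m^\mu(\sigma)^2\le xy+l^2/q$.

Condition on the patterns in $A$, and let $I$ be the complement of $A$. The set $\Sigma=\{\sigma:|\Gamma_A(\sigma)|=xN\}$ is then deterministic and contains the class. Label each site either by a pattern of $A$ with which $\sigma$ agrees there, or by a blank if there is none. There are at most $l^N$ labelings, and a labeling determines $\Gamma_A(\sigma)$ and the restriction of $\sigma$ to it. Hence, with $\Gamma=\Gamma_A$ in Lemma 3.1,

$$|\Sigma|\le l^Nq^{(1-x)N},\qquad\frac1N\,\mathbb E\max_\Sigma G^0\le\sqrt{a\ln l}=o_q(1)$$

Choose $\beta'=(\ln q)/\tau'$ with $\tau'=\max(\tau,\sqrt{\rho/8})$, so that $\psi=\tau'+\rho/(8\tau')$. Lemmas 2.2 and 3.1 give

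$$\Phi_\Sigma(K)\le(1-x)\tau'+(1-x^2)\frac\rho{8\tau'}+o_q(1)=(1-x^2)\psi-\tau'x(1-x)+o_q(1)$$

The class therefore contributes at most $\exp\{\beta N[\gamma/2+f(x,y)+o_q(1)]\}$ to the partition function, where

$$f(x,y)=\frac{x^2}2+(1-x^2)\psi-\tau x(1-x)-\frac{x(x-y)}2\tag{5.3}$$

Since $f\le\max(1/2,\psi)$, this and (5.1) prove (i). For the other statements we bound the deficit $\max(1/2,\psi)-f$ from below.

- If $\eta<m^*<1-\eta$, then $y=m^*$. The last two terms of (5.3) give a deficit of at least $\min(\tau,\frac12)\,x(1-y)\ge\min(\tau,\frac12)\,\eta^2$.
- If $\psi\le1/2-\eta$ and $m^*\le\eta$, then $y\le\eta$. The deficit is at least $(1-x^2)\eta+x(x-y)/2\ge\min(3\eta/4,1/16)$.
- If $\psi\ge1/2+\eta$ and $m^*\ge1-\eta$, the deficit is at least $x^2\eta\ge\eta/2$.

These bounds do not depend on $q$, while $\beta\to\infty$ as $q\to\infty$. Comparison with (5.1) gives (ii) and (iii). The Borel–Cantelli lemma makes all three statements almost sure. ∎

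## 6. THE RETRIEVAL DYNAMICS

Fix $m_0\in[0,1]$. A *cue* $\sigma^0$ is drawn as follows: independently at each site, we keep $\xi_i^1$ with probability $m_0$ and otherwise choose a uniform color. Its overlap with $\xi^1$ tends to $m_0$.

Starting from the cue, we visit the sites in the order $1,\dots,N,1,\dots,N,\dots$ and resample each from $\mathscr G$ conditioned on all the others. Let $\sigma(t)$ be the configuration after $t$ updates. Probabilities now refer jointly to the patterns, the cue, and the updates.

**Theorem 4.** Fix $\rho,\tau,\eta>0$ and $m_0$. For $q$ large, the following holds w.h.p.

(i) If $m_0>\Psi(\rho,\tau)$, then $d(\sigma(t),\xi^1)\le\eta$ for all $N\le t\le e^N$.

(ii) If $m_0<\Psi(\rho,\tau)$, then $m^\mu(\sigma(N))\le\eta$ for all $\mu$.

*Remark.* Take $m_0=1$. The boundary between exponentially long memory and erasure in one sweep is $\rho=1$ for $\tau\le1/2$ and $\rho=4\tau(1-\tau)$ for $1/2\le\tau\le1$. In particular, for $1/2<\rho<1$ and low temperature, the network works as a memory although the patterns have negligible Gibbs weight.

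We first analyze one sweep. Fix a small $\varepsilon>0$, independent of $q$, and consider the steps $i\le(1-\varepsilon)N$. Let $\sigma'_i$ be the new color at site $i$, and let $m_i=m^1(\sigma(i-1))$. Put

$$U_i=\sum_{j<i}X_j(\sigma_j'),\qquad R_i=\sum_{j\ge i}X_j(\sigma_j^0),\qquad M_i=U_i+R_i,\qquad r_i=N-i+1$$

The mean field that the updated neurons exert on the old colors of the others is

$$\zeta_i=\frac{\langle R_i|U_i\rangle}{Nr_i}$$

Let $\mathscr H_i$ be generated by $\sigma^0$, by $R_i$, and by the pattern entries and new colors at the sites $j<i$. These $\sigma$-algebras increase with $i$.

**Lemma 6.1.** W.h.p. the following holds uniformly in $i\le(1-\varepsilon)N$. Given $\mathscr H_i$, the law of $\sigma_i'$ is within $o(1)$ of the law obtained by drawing independent standard Gaussian variables $g_c$ and then choosing $c$ with probability proportional to

$$\exp\Big\{\beta\Big[\frac qn\,m_i\mathbf 1_{c=q}+\frac qn\,\zeta_i\mathbf 1_{c=\sigma_i^0}+\sqrt{a_i}\,g_c\Big]\Big\}\tag{6.1}$$

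Here $a_i=a[1+o_q(1)]$, and

$$-o(1)\le\zeta_i\le\frac iN\sqrt\rho+o_q(1)\tag{6.2}$$

*Proof.* The earlier updates depend on the entries at the sites $j\ge i$ only through $R_i$. Given $\mathscr H_i$, the entries $\xi_i^\mu$, $\mu\ge2$, are therefore independent. By exchangeability, $\xi_i^\mu$ equals $\sigma_i^0$ with probability $1/q+nR_i^\mu/(qr_i)$, and otherwise it is uniform on the other colors. Thus the vectors

$$\bar X_i(c)=X_i(c)-\kappa(c,\sigma_i^0)\,R_i/r_i$$

are conditionally centered. By the inequalities of Hoeffding and Bernstein, w.h.p. and uniformly in $i$,

$$\|R_i\|_\infty\le N^{3/5},\qquad\|R_i\|^2=Nr_i[\gamma+o(1)]\tag{6.3}$$

We next show that no other pattern builds up an overlap. Deleting pattern $\mu\ge2$ from $H$ changes the update probabilities at step $i$ by $O((|M_i^\mu|+1)/N)$, and makes them conditionally independent of $\xi_i^\mu$. So, when (6.3) holds,

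$$\big|\mathbb E(U_{i+1}^\mu-U_i^\mu\mid\mathscr H_i)\big|=O\big((|U_i^\mu|+N^{3/5})/N\big)$$

By Azuma's inequality, w.h.p. the martingale part of $U_i^\mu$ is at most $N^{3/5}$ in absolute value for all $i$ and $\mu$. Gronwall's lemma then gives

$$\|U_i\|_\infty=O(N^{3/5})\tag{6.4}$$

Since $\Delta/\gamma=o_q(1)$, Lemma 2.3 applied to $\sigma(i-1)$ gives

$$\|M_i\|^2=\gamma N^2[1+o_q(1)],\qquad\lambda_i:=\frac{\langle R_i|M_i\rangle}{\|M_i\|^2}=\frac{r_i}N[1+o_q(1)]\tag{6.5}$$

The conditions (6.3)–(6.5) are $\mathscr H_i$-measurable, and they imply $\|U_i\|=O(N)$ and $\zeta_i=O(1)$. We stop the process if one of them fails, which w.h.p. does not happen. Before that time, the conditional law of each $\xi_i^\mu$ is within $o(1)$ of the uniform law. In particular, (2.7) holds in conditional $L^2$.

Now $R_{i+1}=R_i-X_i(\sigma_i^0)$. By (2.7) and (6.3),

$$\frac{\langle X_i(c)|R_{i+1}\rangle}N=\frac{\langle\bar X_i(c)|R_i\rangle}N+o(1),\qquad\frac{\langle X_i(c)|U_i\rangle}N=\frac{\langle\bar X_i(c)|U_i\rangle}N+\zeta_i\,\kappa(c,\sigma_i^0)\tag{6.6}$$

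By (2.6), the value of $-H$ when site $i$ has color $c$ is, up to a term independent of $c$,

$$m_i\,\kappa(c,q)+\zeta_i\,\kappa(c,\sigma_i^0)+\langle\bar X_i(c)|M_i\rangle/N+o(1)$$

The central limit theorem applies by (6.3) and (6.4). It replaces the third term by $\sqrt{a_i}\,(g_c-\bar g)$, with $a_i=q\|M_i\|^2/(nN)^2$. This proves (6.1). Jointly with this, it replaces $\langle\bar X_i(c)|R_i\rangle/N$ by $\lambda_i\sqrt{a_i}\,(g_c-\bar g)$ plus a centered Gaussian vector independent of the $g_c$.

To prove (6.2), note that $\zeta_1=0$ and

$$N(\zeta_{i+1}-\zeta_i)=\frac{\langle X_i(\sigma_i')|R_{i+1}\rangle-\langle\bar X_i(\sigma_i^0)|U_i\rangle}{r_{i+1}}$$

The right-hand side has bounded conditional second moment, and its second term is conditionally centered. By (6.5), (6.6), and the joint Gaussian limit, its conditional mean is

$$[1+o_q(1)]\sqrt{a_i}\;\mathbb E\sum_c\pi_cg_c+o(1)$$

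where the $\pi_c$ are the probabilities defined by (6.1). Each $\pi_c$ increases with $g_c$, so the expectation is nonnegative. It is at most $\mathbb E\max_cg_c\le\sqrt{2\ln q}$. The conditional mean thus lies between $-o(1)$ and $\sqrt\rho+o_q(1)$. By Doob's inequality, the martingale part of $\zeta_i$ is w.h.p. uniformly $o(1)$. This proves (6.2). ∎

*Proof of Theorem* 4. Write $\Psi=\Psi(\rho,\tau)$, and note that $\Psi\ge\sqrt\rho$. Consider the weights (6.1). With probability $1-o_q(1)$, the colors other than $q$ and $\sigma_i^0$ have total weight $e^{\beta[\Psi+o_q(1)]}$, by (3.3), and the Gaussian terms of the two excepted colors are $o_q(1)$. Also, w.h.p. the sites $j\ge i$ contribute $(1-i/N)m_0+o(1)$ to $m_i$, uniformly in $i$.

Suppose first that $m_0<\Psi$, and put $\chi=\varepsilon(\Psi-m_0)/2$. As long as $m_i\le(1-i/N)m_0+\chi$, the bound (6.2) shows that the bracket in (6.1) for $c=q$ is at most

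$$\Big(1-\frac iN\Big)m_0+\frac iN\Psi+\chi+o_q(1)\le\Psi-\chi+o_q(1)$$

So the correct color is chosen with conditional probability $o_q(1)$. By Azuma's inequality, w.h.p. it is chosen at most $N\,o_q(1)$ times before the condition on $m_i$ fails. For $q$ large the condition therefore never fails. Allowing for the last $\varepsilon N$ sites, we get $m^1(\sigma(N))\le2\varepsilon$. By (6.4), the same bound holds for the other overlaps. Taking $\varepsilon\le\eta/2$ proves (ii).

Suppose now that $m_0>\Psi$, and put $\chi=(m_0-\Psi)/2$. As long as $m_i\ge m_0-\chi$, the bracket in (6.1) for $c=q$ is at least $\Psi+\chi-o_q(1)$. For $c=\sigma_i^0\ne q$ it is at most $\Psi+o_q(1)$. So a wrong color is chosen with conditional probability $o_q(1)$. As before, w.h.p. $m_i\ge i/N+(1-i/N)m_0-o_q(1)$, the condition never fails, and

$$d(\sigma(N),\xi^1)\le2\varepsilon\tag{6.7}$$

It remains to show that the dynamics stays near $\xi^1$. Since $\Psi<1$, we may fix $0<\delta\le\min(\eta,\tau/8,1-\Psi,1/3)$. Apply Proposition 4.1 with $\beta'=(\ln q)/\max(\tau,\sqrt\rho/2)$. The bracket in (4.2) equals $\Psi+o_q(1)$, so

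$$\frac{\mathscr G(S_\delta)}{\mathscr G(\xi^1)}\le\exp\Big\{-\beta N\Big[\frac{\delta(1-\Psi)}2-o_q(1)\Big]\Big\}$$

Let $\sigma$ differ from $\xi^1$ on a set $D$ of at most $2\varepsilon N$ sites. Writing $M_\Lambda=M_{\Lambda\setminus D}+M_D$ in (2.6) and using Lemma 2.3, we find that $H(\sigma)\le H(\xi^1)+C\Delta\sqrt\varepsilon\,N$. Choose $\varepsilon<\delta/4$ with $C\Delta\sqrt\varepsilon\le\delta(1-\Psi)/4$. Then, for $q$ large, $\mathscr G(S_\delta)/\mathscr G(\sigma)\le e^{-2N}$ for all such $\sigma$.

Every update preserves $\mathscr G$. Hence the chain started from $\sigma$ is in $S_\delta$ at any given later time with probability at most $\mathscr G(S_\delta)/\mathscr G(\sigma)$. To leave the ball of radius $\delta$ it must visit $S_\delta$. By (6.7) and a union bound over $t\le e^N$, this proves (i). ∎

## REFERENCES

1. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, Free energy of the Hopfield model, arXiv:2611.03306 (2026).
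2. D. J. Amit, H. Gutfreund, and H. Sompolinsky, Storing infinite numbers of patterns in a spin-glass model of neural networks, *Phys. Rev. Lett.* **55**:1530 (1985).
3. D. Bollé, P. Dupont, and J. Huyghebaert, Thermodynamic properties of the Q-state Potts-glass neural network, *Phys. Rev. A* **45**:4194 (1992).
4. A. Bovier and V. Gayrard, Hopfield models as generalized random mean field models, in *Mathematical Aspects of Spin Glasses and Neural Networks* (Birkhäuser, Boston, 1998).
5. S. Chatterjee, A generalization of the Lindeberg principle, *Ann. Probab.* **34**:2061 (2006).
6. B. Derrida, Random-energy model: An exactly solvable model of disordered systems, *Phys. Rev. B* **24**:2613 (1981).
7. P. A. Ferrari, S. Martínez, and P. Picco, A lower bound for the memory capacity in the Potts–Hopfield model, *J. Stat. Phys.* **66**:1643 (1992).
8. A. M. Frieze, On the independence number of random graphs, *Discrete Math.* **81**:171 (1990).
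9. V. Gayrard, Thermodynamic limit of the q-state Potts–Hopfield model with infinitely many patterns, *J. Stat. Phys.* **68**:977 (1992).
10. D. J. Gross, I. Kanter, and H. Sompolinsky, Mean-field theory of the Potts glass, *Phys. Rev. Lett.* **55**:304 (1985).
11. I. Kanter, Potts-glass models of neural networks, *Phys. Rev. A* **37**:2739 (1988).
12. E. Kropff and A. Treves, The storage capacity of Potts models for semantic memory retrieval, *J. Stat. Mech.* P08010 (2005).
13. M. Löwe and F. Vermet, The capacity of q-state Potts neural networks with parallel retrieval dynamics, *Stat. Probab. Lett.* **77**:1505 (2007).
14. C. M. Newman, Memory capacity in neural network models: Rigorous lower bounds, *Neural Networks* **1**:223 (1988).
15. E. Olivieri and P. Picco, On the existence of thermodynamics for the random energy model, *Commun. Math. Phys.* **96**:125 (1984).
16. Reentrance and temperature chaos in the infinite-range Potts gauge glass, Preprint, arXiv:2612.45672.
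17. M. Talagrand, Rigorous results for the Hopfield model with many patterns, *Probab. Theory Relat. Fields* **110**:177 (1998).
18. J. Y. Zhao, The Hopfield model with superlinearly many patterns, arXiv:1108.4771 (2011).
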